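# Optimal Counting Feedbacks for Group Testing with Small Capacity: Random Walks and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Group Testing framework of Klonowski, Kowalski and Pająk, a hidden set of at most $k$ out of $n$ elements is learned from non-adaptive queries. The feedback to a query is reliable only when the query contains at most $\alpha$ hidden elements. Up to logarithmic factors, every feedback needs $k^2/\alpha^2$ queries, and some need $k^2$.

For $\alpha\le\sqrt k$ and $n\ge k^4$, we characterize the feedbacks that attain the smaller bound, among all feedbacks that depend only on the number of hidden elements in the query. The deciding parameter is the *porosity* $\Gamma$. It measures how well a random walk with short steps can avoid the counts at which the feedback changes. Whenever the problem is solvable, its query complexity lies between $\Gamma^{1/7}k^2/\alpha^2$ and $\Gamma^{7}k^2/\alpha^2$, up to polylogarithmic factors, under both the Honest and the Malicious Adversary.

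For a feedback computed by a fixed finite automaton we find the exact exponents, for all $\alpha\le k$ and $n\ge k^4$. A solvable problem has complexity $\tilde\Theta(k^2)$, $\tilde\Theta(k^2/\alpha)$ or $\tilde\Theta(k^2/\alpha^2+k)$. For $n\ge k^4$ we also prove that threshold Group Testing with threshold $u$ needs $\Omega(k^2/(u\log k))$ tests. The earlier bound for general $u$ was $\Omega(k^2/u^2)$.

## 1 Introduction

Group Testing asks us to recover an unknown set $K\subseteq N$, where $|N|=n$ and $|K|\le k$. A query is a set $Q\subseteq N$, and its answer is a fixed function of $Q\cap K$, called the feedback. We consider deterministic non-adaptive solutions, in which one sequence of queries must work for every $K$.

Klonowski, Kowalski and Pająk [1] proposed to study all feedbacks together. In their framework a feedback has a *capacity* $\alpha$, and an adversary interferes with any query that contains more than $\alpha$ hidden elements. They proved a lower bound of about $k^2/\alpha^2$ for every feedback. They also exhibited two feedbacks with the same capacity and output length but very different complexities. So these two parameters do not answer the main question of [1], namely which properties of a feedback govern its query complexity.

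We answer this question for *counting feedbacks*, whose value is $f(|Q\cap K|)$ for an arbitrary function $f$, when $\alpha\le\sqrt k$ and $n\ge k^4$. This class contains beeping, parity, coin weighing, and all quantized or modular counts. The range $\alpha\le\sqrt k$ is the one in which capacity is the bottleneck: the best counting feedbacks already need only $\tilde O(k)$ queries at $\alpha=\sqrt k$, and none needs fewer than $\tilde\Omega(k)$.

Call a count $j$ *sensitive* if $f(j)\ne f(j+1)$. One might expect the number of sensitive counts to decide the complexity, but it does not. A feedback that is insensitive only at the positive multiples of $\lceil\sqrt\alpha\rceil$ loses a factor of about $\sqrt\alpha$. A feedback that is insensitive at a random half of the counts loses only logarithmic factors. What matters is whether a random walk can pass through the range from $0$ to $\alpha$ in short steps without landing on a sensitive count.

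**Document structure.** Section 2 defines the model and states the results. Section 3 reviews related work. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats finite-state feedbacks and two further examples. Section 7 lists what remains open.

## 2 Framework and our contribution

Let $N=\{1,\dots,n\}$ and $1\le\alpha\le k\le n$. Logarithms are binary unless written $\ln$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log n$. In the proofs we assume that $k$ exceeds a sufficiently large constant.

**Adversaries and feedback functions.** We use the model of [1]. If $|Q\cap K|\le\alpha$, the feedback function receives $Q\cap K$. Otherwise its input is chosen by an adversary.

- The *Honest Adversary* passes a subset of $Q\cap K$ of size exactly $\alpha$.
- The *Malicious Adversary* passes any subset of $N$ of size at most $\alpha$.

A query sequence solves the problem if no vector of answers is possible for two different sets of size at most $k$. We write $T_{\rm Hon}\le T_{\rm Mal}$ for the lengths of the shortest solutions.

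A counting feedback is given by a function $f$ on $\{0,\dots,\alpha\}$. Its set of sensitive counts is
$$C=\{\,0\le j<\alpha : f(j)\ne f(j+1)\,\}.$$
The problem is solvable exactly when $f(0)\ne f(1)$.

**Definition 1.** Let $1\le r\le\alpha$ be an integer. An *$r$-evading walk* is a random sequence
$$b,\quad b+\xi_1,\quad b+\xi_1+\xi_2,\quad\dots$$
such that:

1. $b$ is a fixed integer in $[0,\alpha/r]$;
2. the steps $\xi_i$ are independent, identically distributed integers in $[1,\alpha/r]$;
3. the sequence visits $C$ with probability at most $1/r$.

The *porosity* $\Gamma$ of $f$ is the largest $r$ for which an $r$-evading walk exists.

Thus $1\le\Gamma\le\alpha$, and $\Gamma$ does not depend on $n$ or $k$. Parity has $\Gamma=1$ and beeping has $\Gamma=\alpha$.

A query *distinguishes* $K_1$ and $K_2$ if it meets each of them in at most $\alpha$ elements and the two feedback values differ. As noted in [1], a sequence that distinguishes every pair is a solution under the Malicious Adversary. For lower bounds we use the following observation.

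**Proposition 1.** Let $|K|<k$ and $x\notin K$. If $|Q\cap K|\notin C$ for every query $Q$ containing $x$, then the sequence fails under the Honest Adversary.

Indeed, this adversary always causes the answer $f(\min\{|Q\cap K|,\alpha\})$. Hence $K$ and $K\cup\{x\}$ receive the same answers.

### 2.1 Technical results

**Arbitrary counting feedbacks.** Our main theorem says that the loss relative to $k^2/\alpha^2$ is polynomially related to the porosity.

**Theorem 1.** Let $\alpha\le\sqrt k$ and $n\ge k^4$. Every counting feedback with $f(0)\ne f(1)$ satisfies
$$\tilde\Omega\!\left(\Gamma^{1/7}\,\frac{k^2}{\alpha^2}\right)\le T_{\rm Hon}\le T_{\rm Mal}\le \tilde O\!\left(\Gamma^{7}\,\frac{k^2}{\alpha^2}\right).$$
The hidden factors do not depend on $f$. In particular, a family of such feedbacks has complexity $\tilde O(k^2/\alpha^2)$ if and only if its porosity is polylogarithmic in $n$.

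**Insensitive residue classes.** When a walk with constant steps avoids $C$, we obtain a sharp bound.

**Theorem 2.** Let $n\ge k^4$ and $2\le g\le k$.

(a) If some residue class modulo $g$ contains no sensitive count $j\ge g$, then $T_{\rm Hon}=\Omega\big(k^2/(\alpha g\log^2 n)\big)$.

(b) If $4g\le\alpha\le\sqrt k$ and the insensitive counts below $\alpha$ are exactly the positive multiples of $g$, then $T_{\rm Hon}$ and $T_{\rm Mal}$ are $\tilde\Theta(k^2/(\alpha g))$.

**Finite-state feedbacks.** A feedback is *finite-state* if a fixed finite automaton computes it by reading the indicator vector of the input set and outputting a function of its final state. Such a feedback need not be a counting feedback.

**Theorem 3.** Let $1\le\alpha\le k$ and $n\ge k^4$. Fix an eventually periodic function $f$ on the nonnegative integers with $f(0)\ne f(1)$. Under either adversary, its query complexity is:

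1. $\tilde\Theta(k^2)$, if $f$ is eventually constant;
2. $\tilde\Theta(k^2/\alpha^2+k)$, if $f(j)\ne f(j+1)$ for all large $j$;
3. $\tilde\Theta(k^2/\alpha)$, in every other case.

More generally, a fixed finite-state feedback has one of these three complexities whenever the problem is solvable. Which one occurs depends only on the automaton and on $n$ modulo a constant. Hidden constants may depend on $f$ or on the automaton.

So a one-bit, eventually periodic counting feedback belongs to the best class exactly when it eventually agrees with parity or its complement. For example, returning $|Q\cap K| \bmod 3$ gives the best class. Returning only whether this residue is zero costs $\tilde\Theta(k^2/\alpha)$.

**A single threshold.** The last result concerns the usual setting of threshold Group Testing, in which the size of $K$ is known.

**Theorem 4.** Let $1\le u\le k$ and $n\ge k^4$. Identifying every set of exactly $k$ elements by non-adaptive tests "is $|Q\cap K|\ge u$?" requires $\Omega(k^2/(u\log k))$ tests.

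| Feedback | Earlier bound | This paper |
|---|---|---|
| Any solvable counting feedback, $\alpha\le\sqrt k$ | $\tilde\Omega(k^2/\alpha^2)$ [1,2] and $\tilde O(k^2)$ | $\Gamma^{\Theta(1)}k^2/\alpha^2$, up to polylogarithmic factors |
| Parity | $\tilde O(k^2/\alpha)$ [1] | $\tilde\Theta(k^2/\alpha^2+k)$ |
| Divisibility by a fixed $q\ge3$ | as in the first row | $\tilde\Theta(k^2/\alpha)$ |
| Threshold $u$, known size | $\Omega(k^2/u^2)$ [3] | $\Omega(k^2/(u\log k))$ |

*Table 1: Query complexity for $n\ge k^4$.*

## 3 Motivation, previous and related work

**Bounded capacity.** Besides [1], the closest work is by Kowalski and Pająk [2]. They show constructively that the capped count $\min\{|Q\cap K|,\alpha\}$ allows $\tilde O(k^2/\alpha^2+k)$ queries. They also prove the lower bound $\Omega(\min\{k^2/\alpha^2,n/\alpha\})$ for all capped feedbacks. The general lower bounds in [1,2] hide an element by overloading its queries, at a cost of about $\alpha$ hidden elements per query. We instead move most of these queries to insensitive counts, which can be much cheaper.

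**Threshold Group Testing.** Damaschke [4] introduced threshold tests, and Cheraghchi [5] obtained nearly tight non-adaptive bounds for constant thresholds. For general $u$, De Marco et al. [3] give about $k^2u^{-1/2}\log(n/k)$ tests and a lower bound of $\Omega(\min\{k^2/u^2,n/u\})$. Chung, Matsumoto and Mazumdar [6] review these bounds and prove a linear lower bound for splitting systems, which arise at $u=k/2$.

**General functions of the count.** Emad and Milenkovic [7] study quantized counts. Cheng, Jaggi and Zhou [8] treat arbitrary monotone stochastic test functions with a small probability of error. We require zero error and do not assume monotonicity.

**Borrowed tools.** We use additive bases of abelian groups, due to Alon, Linial and Meshulam [9] and to Lev, Muzychuk and Pinchasi [10]. Setting elements aside for a final correction follows the absorption method of extremal combinatorics. The entropy argument in Lemma 6 is in the spirit of Kaimanovich and Vershik [11]. Theorem 3 is analogous in form to the quantum query trichotomy for regular languages [12], but uses none of its machinery.

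## 4 Upper bounds

**Basic notation and tools.** Order a pair of distinct sets so that $|K_2|\le|K_1|$. Its *scale* is the power of two $\kappa$ with $\kappa/2<|K_1|\le\kappa$. Its *distance* is $|K_1\triangle K_2|$. There are $O(\log k)$ scales, all at most $2k$, and at most $n^{4\kappa}$ pairs of scale $\kappa$. Below, $c_1$ is a sufficiently large absolute constant.

**Fact 1.** If $f(0)\ne f(1)$, then $O(\kappa^2\log n)$ queries distinguish all pairs of scale at most $\kappa$.

This follows from the standard bound for cover-free families [13]. That many queries suffice to isolate each element of each set of size at most $2\kappa$.

We treat small and large distances separately.

### 4.1 Pairs at small distance

**Definition 2.** Let $a_0\ge a\ge1$ and $R\ge1$ be integers. An *$(a_0,a,R)$-pattern* is a family $\mathcal G$ of subsets of $\{1,\dots,R\}$ with the following property. For all integers $z_0\in[0,a_0]$ and $z_1,\dots,z_R\in[a/16,a]$, some $S\in\mathcal G$ satisfies
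$$z_0+\sum_{j\in S}z_j\in C.$$

**Lemma 1.** Suppose that $r=\Gamma+1\le\alpha$, and put $a=\lfloor\alpha/r\rfloor$ and $R=2^{10}r^3$. Then $|C|\ge a$, and there is an $(a,a,R)$-pattern of size $O(r^5\log n)$.

*Proof.* No walk is $r$-evading. In particular, the walks with constant step $a$ that start at $0,\dots,a-1$ all visit $C$. They are disjoint, so $|C|\ge a$.

Fix $z_0,\dots,z_R$ as in Definition 2. Draw $32r$ independent uniform indices from $\{1,\dots,R\}$. Consider the walk that starts at $z_0$ and uses the corresponding values $z_j$ as steps. Since $a\ge\alpha/(2r)$, it ends at a position at least $\alpha$. It therefore visits $C$ within these steps with probability greater than $1/r$.

Some index is repeated with probability at most $(32r)^2/(2R)=1/(2r)$. So with probability at least $1/(2r)$, one of the $32r+1$ prefixes of the index sequence gives a suitable set $S$.

There are at most $(a+1)^{R+1}$ vectors $z$. By a union bound, some collection of $O(rR\log n)$ index sequences serves all of them. Their prefixes form the pattern. ∎

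**Lemma 2.** Let $\mathcal G$ be an $(a_0,a,R)$-pattern with $a\ge c_1\log n$ and $R\le n$. Put $\Lambda=a_0+Ra$. Then
$$O\!\left(\frac{|\mathcal G|\,\kappa^2\log n}{a_0a}\right)$$
queries distinguish all pairs of scale $\kappa$ and distance at most $\kappa/\Lambda$.

*Proof.* We may assume $\kappa\ge\Lambda$. In one *trial*, each element independently receives at most one label. It receives label $0$ with probability $p_0=a_0/(2\kappa)$, and each label $j\in\{1,\dots,R\}$ with probability $a/(2\kappa)$. Let $A_j$ be the set of elements labelled $j$. The trial contributes the queries
$$A_0\cup\bigcup_{j\in S}A_j,\qquad S\in\mathcal G.$$

Fix a pair and put $D=K_1\triangle K_2$, $d=|D|$ and $J=K_1\cap K_2$. Then $\kappa/4\le|J|\le\kappa$.

Call a trial *aligned* if exactly one element of $D$ is labelled and its label is $0$. An element is labelled with probability $\Lambda/(2\kappa)\le1/(2d)$. So a trial is aligned with probability at least $dp_0/2$.

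Call a trial *balanced* if the numbers $z_j=|A_j\cap J|$ lie in the ranges of Definition 2. The mean of $z_0$ is at most $a_0/2$, and the other means lie in $[a/8,a/2]$. By Chernoff bounds, a trial is unbalanced with probability at most
$$(2R+1)e^{-a/64}\le e^{-a/128}.$$

If a trial is aligned and balanced, one of its queries has intersection sizes $c$ and $c+1$ with the two sets, for some $c\in C$. This query distinguishes the pair.

Let $m=\lceil640\,\kappa\ln n/a\rceil$ and perform $\lceil4m/p_0\rceil$ independent trials. For a fixed $D$, the expected number of aligned trials is at least $2md$. Fewer than $m$ are aligned with probability at most $e^{-md/4}\le n^{-160d}$. The sum of these probabilities over all $D$ is less than $1/2$.

Next fix $D$ and $J$, and condition on the labels of $D$. The labels of $J$ are unaffected. If at least $m$ trials are aligned, then all aligned trials are unbalanced with probability at most $e^{-am/128}\le n^{-5\kappa}$. The sum over the at most $n^{4\kappa}$ pairs is again less than $1/2$. Hence some outcome of the trials distinguishes every pair. ∎

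### 4.2 Pairs at large distance

**Lemma 3.** Let $1\le\lambda\le\alpha$ be an integer. Suppose that $|C\cap[0,\lambda)|\ge\sigma>0$ and $\sigma^2\ge c_1\lambda\log n$. For $\kappa\ge4\lambda$ and $\delta>0$,
$$\tilde O\!\left(\frac{\lambda\kappa}{\sigma}\Big(1+\frac{\kappa}{\sigma\delta}\Big)\right)$$
queries distinguish all pairs of scale $\kappa$ and distance at least $\delta$.

*Proof.* Draw $p$ uniformly from $[0,2\lambda/\kappa]$, and put each element in $Q$ independently with probability $p$.

Fix a pair. Let $D_1=K_1\setminus K_2$, $d_1=|D_1|\ge\delta/2$ and $m=|K_1|-1\ge\kappa/2$. Call $p$ *central* if
$$\sigma/8\le pm\le\lambda-\sigma/8 .$$
All central values lie in the sampling interval.

*A fixed central $p$.* Let $\theta(p)$ be the probability that $Q$ distinguishes the pair. Choose $x\in D_1$ uniformly. Let $Q^-$ be a $p$-random subset of $N\setminus\{x\}$, and let $Q^+=Q^-\cup\{x\}$. For every set $X$,
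$$\Pr[Q^-=X]\le2\Pr[Q=X],\qquad \Pr[Q^+=X]=\frac{|X\cap D_1|}{pd_1}\Pr[Q=X].$$
Let $\mathcal E$ be the event that
$$|Q^-\cap K_1|\in C,\qquad |Q^-\cap K_2|\le\lambda,\qquad |Q^+\cap D_1|\le6pd_1+4\log n .$$
On $\mathcal E$, all relevant intersections are within capacity. The queries $Q^-$ and $Q^+$ give equal answers on $K_2$ and different answers on $K_1$, so one of them distinguishes the pair. Since $pd_1\ge\sigma\delta/(16\kappa)$,
$$\Pr[\mathcal E]\le\Big(8+\frac{4\log n}{pd_1}\Big)\theta(p)\le\Big(8+\frac{64\kappa\log n}{\sigma\delta}\Big)\theta(p).\tag{1}$$

The mean of $|Q^-\cap K_2|$ is at most $\lambda-\sigma/16$. By Chernoff bounds, each of the last two conditions of $\mathcal E$ fails with probability at most $n^{-3}$. Hence
$$\Pr[\mathcal E]\ge\Pr[\mathrm{Bin}(m,p)\in C]-2n^{-3}.\tag{2}$$

*Averaging over $p$.* At least $\sigma/4$ sensitive counts $c$ lie in $[\sigma/4,\lambda-\sigma/4]$. For each of them, the function $p\mapsto(m+1)\Pr[\mathrm{Bin}(m,p)=c]$ is the density of the distribution $\mathrm{Beta}(c+1,m-c+1)$.

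Under this distribution, $pm$ has mean within $1$ of $c$ and variance at most $\lambda$. By Chebyshev's inequality, the central values carry at least half of the mass. Therefore
$$\int_{p\text{ central}}\Pr[\mathrm{Bin}(m,p)\in C]\,dp\ge\frac{\sigma}{8\kappa}.$$

Together with (1) and (2), this shows that one random query distinguishes the pair with probability at least
$$\frac{\sigma}{32\lambda}\Big(8+\frac{64\kappa\log n}{\sigma\delta}\Big)^{-1}.$$
Independent repetition and a union bound over the $n^{4\kappa}$ pairs finish the proof. ∎

### 4.3 Combining the constructions

*Proof of the upper bound in Theorem 1.* Let $r=\Gamma+1$. If $r^7\ge\alpha^2$ or $\alpha\le(4c_1\log n)^3$, then Fact 1 already gives the bound.

Otherwise take $a$, $R$ and the pattern from Lemma 1. Then $a\ge\alpha^{5/7}/2$, so $a^2\ge c_1\alpha\log n$. Also $R\le 2^{10}\alpha\le n$. The pairs fall into three groups.

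- Scales below $4\alpha$ cost $\tilde O(\alpha^2)$ queries, by Fact 1.
- At a scale $\kappa\ge4\alpha$, distances up to $\delta=\kappa/((R+1)a)$ cost $\tilde O(r^5\kappa^2/a^2)=\tilde O(r^7k^2/\alpha^2)$, by Lemma 2.
- The remaining distances cost $\tilde O(rR\kappa)=\tilde O(r^4k)$, by Lemma 3 with $\lambda=\alpha$ and $\sigma=a$.

Since $\alpha^2\le k\le k^2/\alpha^2$, summing over the scales gives the bound. ∎

*Proof of the upper bound in Theorem 2(b).* Fact 1 handles the case $\alpha\le4c_1\log n$, and it handles all scales below $4\alpha$. For the other scales, Lemma 3 applies with $\lambda=\alpha$ and $\sigma=\alpha/2$. If $g\le c_1\log n+1$, using it with $\delta=1$ gives the bound.

If $g$ is larger, then $\{\emptyset,\{1\}\}$ is an $(\lfloor\alpha/2\rfloor,g-1,1)$-pattern. Indeed, $z_0$ and $z_0+z_1$ are below $\alpha$ and cannot both be multiples of $g$. Lemma 2 handles distances up to $\kappa/\alpha$ with $\tilde O(k^2/(\alpha g))$ queries. Lemma 3 handles the rest with $\tilde O(k)$ queries, and $k\le k^2/(\alpha g)$. ∎

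## 5 Lower bounds

In this section we need only $n\ge k^{7/2}$, and $\alpha\le k$ is arbitrary. Put $\ell=\log n$, which we may assume to be large. Fix queries $Q_1,\dots,Q_t$ with $t\le k^2$.

### 5.1 Prescribing the counts modulo $g$

Fix $2\le g\le k$ and put $Q_0=N$. For $y\in N$, let $v_y\in\mathbb Z_g^{t+1}$ record which of $Q_0,\dots,Q_t$ contain $y$. Write $v(X)=\sum_{y\in X}v_y$.

**Lemma 4.** There is a set $U\subseteq N$ with $|U|\ge n/2$ such that deleting at most $3k$ elements of $U$ never changes the subgroup generated by $\{v_y:y\in U\}$. Every query that meets $U$ contains more than $3k$ elements of $U$.

*Proof.* Start with $U=N$. While some deletion of at most $3k$ elements shrinks the subgroup, perform it. Each deletion at least halves the order of the subgroup. So at most $3k(t+1)\log g\le n/2$ elements are lost.

Suppose a query contained between $1$ and $3k$ elements of the final $U$. Deleting them would make its coordinate identically zero and shrink the subgroup, a contradiction. ∎

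We next choose the element to be hidden, by an averaging argument like the one in [2]. Take any $K_0\subseteq U$ of size $\lceil k/8\rceil$. Some $x\in K_0$ has the property that
$$I=\{i\ge1:\ x\in Q_i,\ |Q_i\cap K_0|\le\alpha\}\quad\text{satisfies}\quad |I|\le\frac{8\alpha t}{k}.\tag{3}$$
Every other query containing $x$ has at least $\alpha$ elements of $K_0\setminus\{x\}$. Our hidden set will contain $K_0\setminus\{x\}$, so only the queries indexed by $I$ need attention.

From now on, restrict the vectors $v_y$ to the coordinates in $I$. Let $G$ be the group that they generate for $y\in U$. Note that $G$ contains $v_x=(1,\dots,1)$. An *absorber* is a set $W\subseteq U$ such that every element of $G$ equals $v(W')$ for some $W'\subseteq W$.

**Fact 2** (after [10]; see Appendix A). Let $G$ be a nontrivial finite abelian group whose exponent divides $g$. Given $2\lfloor g\ln\log|G|\rfloor+2$ generating sets of $G$, every element of $G$ is obtained by choosing a subset of each and adding all chosen elements.

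**Lemma 5.** Suppose that $|I|\le w$ and $gw\ell^2\le k$. For every set $E$ with $|E|\le k$, there is an absorber in $U\setminus E$ of size at most $gw\ell^2$.

*Proof.* If $G$ is trivial, take the empty set. Otherwise $\log|G|\le w\ell\le k$. Thus Fact 2 needs at most $g\ell$ generating sets, and a minimal generating set has at most $w\ell$ elements. By Lemma 4, we can extract these sets one after another, disjointly, from $U\setminus E$. ∎

*Proof of Theorem 2(a).* Let $b$ represent the given residue class, and suppose that $t\le k^2/(64\alpha g\ell^2)$. By (3), we have $|I|\le w=k/(8g\ell^2)$. Choose an absorber $W\subseteq U\setminus K_0$ of size at most $k/8$.

Start with $K'=K_0\setminus\{x\}$. For each $i\in I$, add at most $g$ elements of $U\setminus(W\cup\{x\})$ so that $|Q_i\cap K'|\ge g$. Lemma 4 guarantees that enough elements are available.

Choose $W'\subseteq W$ with $v(W')=bv_x-v(K')$, and let $K=K'\cup W'$. Then $|K|\le3k/8$. For each $i\in I$, the count $|Q_i\cap K|$ is at least $g$ and is congruent to $b$. Proposition 1 shows that the sequence fails. ∎

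This also proves the lower bound in Theorem 2(b). Taking $g=\max\{2,\alpha\}$ recovers the known bound
$$T_{\rm Hon}=\tilde\Omega(k^2/\alpha^2)\quad\text{for every counting feedback.}\tag{4}$$

### 5.2 From an evading walk to a hidden set

Suppose that hidden elements could carry independent random multiplicities. The count of each query would then follow a random walk, and an evading walk would keep almost all of these counts outside $C$.

A set has no multiplicities, but an absorber can imitate them modulo $g$. The resulting counts are wrong by small multiples of $g$. We therefore need a modulus for which such errors do little harm.

**Parameters.** Let $r=\Gamma$, $a=\alpha/r$ and $L=r^{1/7}/\ell^3$. If $L<1$, the lower bound of Theorem 1 follows from (4). So assume $L\ge1$.

Take an $r$-evading walk with start $b$ and mean step $\bar\xi\ge1$. Make it lazy: at each time it takes an original step with probability $1/\bar\xi$ and otherwise stays in place. The new steps lie in $[0,a]$ and have mean $1$ and variance at most $a$. Let $S_j$ be the sum of the first $j$ of them. The walk $(b+S_j)$ still visits $C$ with probability at most $1/r$.

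Set
$$h=\Big\lfloor\frac{\alpha}{L^5\ell^{10}}\Big\rfloor,\qquad \Delta=hL^2\ell^3,\qquad M=\lfloor6L^2\ell^3\rfloor,$$
$$q=\lceil L^4\ell^8\rceil,\qquad \tau=qh,\qquad s=\lceil\ell\rceil,\qquad j_0=2\tau s .$$
Since $r=L^7\ell^{21}$, we have $h=\lfloor aL^2\ell^{11}\rfloor$. For large $\ell$ it follows that
$$16a\le h\le\Delta\le\alpha/2,\qquad \Delta\ge\frac{\alpha}{2L^3\ell^7},\qquad M\le q,\qquad j_0\le\frac{\alpha}{8L}.\tag{5}$$

**Lemma 6.** There is an integer $g\in[h/2,2h]$ such that, for every integer $z$ with $|z|\le M$,
$$\Pr\big[\,b+S_j+zg\in C\text{ for some }j\ge j_0\,\big]\le2^{-s}+s/r .$$

*Proof.* Let $\mu_j$ be the law of $S_j$, let $\delta_y$ be the point mass at $y$, and let $d_{\rm TV}$ denote total variation distance.

*Choosing $g$.* Write $S_{\tau+h}=Y_0+\dots+Y_q$, where the $Y_i$ are independent with law $\mu_h$. This sum takes at most $\alpha^2+1$ values, so its entropy is at most $\ell$ nats. By independence, its mutual informations with the individual $Y_i$ add up to at most its entropy. They are all equal, so
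$$\mathbb E_{g\sim\mu_h}\,D_{\rm KL}\big(\delta_g*\mu_\tau\,\big\|\,\mu_{\tau+h}\big)\le\frac{\ell}{q+1}.$$
The inequalities of Pinsker and Jensen give
$$\mathbb E_{g\sim\mu_h}\,d_{\rm TV}(\delta_g*\mu_\tau,\mu_{\tau+h})\le L^{-2}\ell^{-7/2}\le\frac1{4M}.$$
By Chebyshev's inequality, $|g-h|>h/2$ with probability at most $4a/h\le1/4$. By Markov's inequality, some $g\in[h/2,2h]$ therefore satisfies
$$d_{\rm TV}(\delta_g*\mu_\tau,\mu_{\tau+h})\le\frac1{2M}.$$

Convolution does not increase total variation distance, so the same bound holds with any $j\ge\tau$ in place of $\tau$. We apply it $|z|$ times. This is allowed for negative $z$ too, because $Mh\le\tau$. We obtain
$$d_{\rm TV}(\delta_{zg}*\mu_{2\tau},\ \mu_{2\tau+zh})\le1/2 .$$

*Reducing the error.* By the last inequality, $\mu_{2\tau}=\nu+\nu'$ for nonnegative measures such that $\delta_{zg}*\nu\le\mu_{2\tau+zh}$ and $\nu'$ has mass at most $1/2$. Expand the $s$-fold convolution of $\mu_{2\tau}$ according to the first factor equal to $\nu$. This gives, pointwise,
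$$\delta_{zg}*\mu_{j_0}\ \le\ \delta_{zg}*(\nu')^{*s}+s\,\mu_{j_0+zh}.$$
Let $\phi(y)$ be the probability that the lazy walk started at $b+y$ ever visits $C$. Integrate $\phi$ against both sides. The left side gives the probability in the statement. The two terms on the right give at most $2^{-s}$ and $s/r$. ∎

Fix this $g$. By (5), we have $2\le g\le k$. Call a pair of integers $(j,S)$ *safe* if
$$|S-j|\le\Delta\qquad\text{and}\qquad b+S+zg\notin C\ \text{ for all integers } |z|\le M.$$
Kolmogorov's maximal inequality, (5) and Lemma 6 give
$$\Pr\big[(j,S_j)\text{ is unsafe for some }j_0\le j\le\alpha\big]
\le\frac{\alpha a}{\Delta^2}+(2M+1)\Big(2^{-s}+\frac sr\Big)
\le\frac{4L^6\ell^{14}+39L^2\ell^4}{r}\le\frac1{8L}.\tag{6}$$

*Proof of the lower bound in Theorem 1.* Suppose that $t\le Lk^2/(8\alpha^2)$. Choose $U,K_0,x,I$ as in Section 5.1, for the modulus $g$ of Lemma 6. By (3), we have $|I|\le w=Lk/\alpha$.

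*Choosing an absorber with small intersections.* By Lemma 5, there are disjoint absorbers $W_1,\dots,W_B\subseteq U\setminus K_0$ of total size at most $k/8$, where
$$B=\Big\lfloor\frac{k}{8gw\ell^2}\Big\rfloor\ge\frac{\alpha}{32hL\ell^2}.$$
Call $i\in I$ *crowded for $m$* if $|Q_i\cap W_m|>\Delta$ and $Q_i$ contains fewer than $\alpha$ elements of the other absorbers together.

A given $i$ is crowded for at most $\alpha/\Delta+1\le2\alpha/\Delta$ values of $m$. So for some $m$, the number of crowded indices is at most
$$\frac{2\alpha w}{\Delta B}\le\frac{64w}{L\ell}\le\frac{w}{8L}.$$
Fix this $m$ and put $W=W_m$.

*Building a weighted set.* We insert elements into a set $K'$ one at a time. On insertion, an element $y$ receives a fresh weight $\xi_y$, distributed as a lazy step. The *state* of $i\in I$ is the pair
$$\Big(|Q_i\cap K'|,\ \sum_{y\in Q_i\cap K'}\xi_y\Big).$$
To *fill $i$ to level $j$* means to insert elements of $(Q_i\cap U)\setminus(W\cup\{x\})$ until $|Q_i\cap K'|\ge j$. By Lemma 4, this is possible for every $j\le\alpha$. The construction has three steps, with all ties broken by a fixed rule.

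1. Insert $K_0\setminus\{x\}$ and all absorbers other than $W$.
2. Fill every $i\in I$ to level $j_0$, and every crowded $i$ to level $\alpha$.
3. While some $i\in I$ has fewer than $\alpha$ elements and an unsafe state, fill it to level $\alpha$.

Each index is treated at most once in step 3, so the construction terminates.

Every element is selected before its weight is drawn. Hence, for a fixed $i$, the weights of the successive elements inserted into $Q_i$ form an initial segment of a sequence of independent lazy steps. (Extend this sequence by fresh draws when the construction ends.)

If $i$ is treated in step 3, the event in (6) occurs for this sequence. So the expected number of indices treated in step 3 is at most $w/(8L)$. No independence between different queries is needed. Fix an outcome in which this number is at most $w/(8L)$.

*Removing the weights.* Since $W$ is an absorber, some $W'\subseteq W$ satisfies
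$$v(W')=b\,v_x+\sum_{y\in K'}(\xi_y-1)\,v_y .$$
Let $K=K'\cup W'$. This union is disjoint, $x\notin K$, and
$$|K|\le\frac k8+\frac k8+wj_0+2\alpha\cdot\frac{w}{8L}\le\frac{5k}8 .$$

Consider $i\in I$ with final state $(j,S)$. If $j\ge\alpha$, then $|Q_i\cap K|\notin C$.

Otherwise the state is safe and $i$ is not crowded. The other absorbers lie in $K'$, so $Q_i$ contains fewer than $\alpha$ of their elements. It follows that $|Q_i\cap W|\le\Delta$. By the choice of $W'$,
$$|Q_i\cap K|=b+S+zg$$
for some integer $z$. Moreover,
$$|z|\,g\le b+|S-j|+|Q_i\cap W'|\le3\Delta ,$$
so $|z|\le M$. Safety now gives $|Q_i\cap K|\notin C$.

By Proposition 1, the sequence fails. Hence $T_{\rm Hon}>Lk^2/(8\alpha^2)$. ∎

### 5.3 A single threshold

Here the size of the hidden set must stay fixed, so we correct residues by exchanging elements.

*Proof of Theorem 4.* Suppose that $t\le ck^2/(u\log k)$ for a small constant $c>0$. Take $U$ from Lemma 4 with $g=3$, and take $K_0\subseteq U$ of size $\lceil k/2\rceil$.

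For distinct $x,x'\in K_0$, let $I$ index the tests that contain exactly one of $x,x'$ and at most $u$ elements of $K_0$. By averaging, we can choose $x,x'$ so that $|I|\le4ut/k$.

Let $G_0\le\mathbb Z_3^I$ be generated by the differences $v_y-v_{y'}$ with $y,y'\in U$. Before restriction to $I$, these differences generate exactly those vectors of the subgroup in Lemma 4 whose $Q_0$-coordinate is zero. So deleting at most $3k$ elements of $U$ does not change $G_0$.

We can therefore greedily select at most $|I|$ disjoint pairs in $U\setminus K_0$ whose differences generate $G_0$. Repeat this $O(\log k)$ times with new elements. For small $c$, at most $k/4$ pairs are used. By Fact 2, every element of $G_0$ is a subset sum of their differences.

Form a set $K'$ of size $k-1$ from $K_0\setminus\{x,x'\}$, the first element of every pair, and further elements of $U$ outside $K_0$ and the pairs.

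Choose residues $b,b'\not\equiv u-1\pmod 3$ with $b+b'\equiv k-1\pmod 3$. They exist because the sum of two 2-element subsets of $\mathbb Z_3$ is all of $\mathbb Z_3$. The coefficients in $bv_x+b'v_{x'}-v(K')$ add up to zero, so this vector belongs to $G_0$. Exchanging elements within suitable pairs thus turns $K'$ into a set $K$ of size $k-1$ with $v(K)=bv_x+b'v_{x'}$ on $I$.

For $i\in I$, the count $|Q_i\cap K|$ is congruent to $b$ or $b'$, so it is not $u-1$. Any other test containing exactly one of $x,x'$ has at least $u$ elements of $K$. Hence $K\cup\{x\}$ and $K\cup\{x'\}$ receive the same answers. ∎

## 6 Better and worse feedbacks

### 6.1 Finite-state feedbacks

*Proof of Theorem 3.* First let $f$ be eventually periodic. Choose $c\ge2$ that is a multiple of the period and exceeds the preperiod.

*Case 1: $f$ is eventually constant.* Fact 1 gives the upper bound. Under the Honest Adversary, the answers are the same as with capacity $\min\{\alpha,c\}$. So (4) gives $\tilde\Omega(k^2)$.

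*Case 2: $f(j)\ne f(j+1)$ for all large $j$.* Restrict $f$ to capacity $\alpha'=\min\{\alpha,\lfloor\sqrt k\rfloor\}$. If $\alpha'\ge2c$, every walk with start and steps at most $\alpha'/2$ visits $[c,\alpha')$, so $\Gamma=1$. Otherwise $\Gamma<2c$.

The construction for Theorem 1 distinguishes all pairs with $\tilde O(k^2/\alpha^2+k)$ queries at capacity $\alpha'$, and hence also at capacity $\alpha$. The lower bound follows from (4) and from counting answer vectors, since $f$ takes a bounded number of values.

*Case 3: the remaining functions.* Some residue class modulo $c$ has no sensitive count $j\ge c$. Theorem 2(a) gives $\tilde\Omega(k^2/\alpha)$.

Also, $f$ changes value at a set of counts of positive density. At scale $\kappa$, put $\lambda=\min\{\alpha,\lfloor\kappa/4\rfloor\}$. If $\lambda=O(\log n)$, use Fact 1. Otherwise use Lemma 3 with $\sigma=\Omega(\lambda)$ and $\delta=1$. Both cost $\tilde O(k^2/\alpha)$.

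*General automata.* Let $F$ be a finite-state feedback. Choose $p\ge1$ such that the words $0^p$ and $0^{2p}$ induce the same map on the states. The action of $0^j$ for $j\ge p$ then depends only on $j\bmod p$. For each residue $e$ modulo $2p$, let
$$N_e=\{x:\ p<x\le n-p,\ x\equiv e \pmod{2p}\}.$$

Consider the indicator vector of a nonempty set $X\subseteq N_e$. All its runs of zeros have length at least $p$. Modulo $p$, the first run has length $e-1$, the inner runs have length $-1$, and the last run has length $n-e$.

Hence $F(X)=f_e(|X|)$ for all $X\subseteq N_e$, where $f_e$ depends only on $e$ and $n\bmod p$. This function is eventually periodic, because it arises by iterating one map on a finite set. Solvability implies $f_e(0)\ne f_e(1)$.

Since $|N_e|\ge k^{7/2}$, restricting the hidden set to $N_e$ transfers the lower bound for $f_e$ to $F$. Conversely, we can query the $2p$ boundary elements individually and solve the problem separately within each $N_e$. So $F$ has the complexity of the worst of the functions $f_e$. ∎

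### 6.2 Almost all one-bit counting feedbacks are optimal

**Corollary 1.** Choose $f:\{0,\dots,\alpha\}\to\{0,1\}$ uniformly, subject to $f(0)\ne f(1)$. With probability tending to $1$ as $\alpha\to\infty$, we have $\Gamma=O(\log^3\alpha)$. In that event the query complexity is $\tilde\Theta(k^2/\alpha^2)$ for all $k\ge\alpha^2$ and $n\ge k^4$.

*Proof.* Let $s$ be the least integer with $2^s\ge\log^{3/2}\alpha$, and suppose that $\Gamma\ge100\cdot3^s$. Put $a=\alpha/\Gamma$ and $h=\lceil50a\rceil$. Make a $\Gamma$-evading walk lazy, as in Section 5.2. Let $Y_1,\dots,Y_s$ be independent, where $Y_i$ is a sum of $3^ih$ lazy steps.

By Chebyshev's inequality, with probability at least $3/4$ every $Y_i$ lies between $0.8\cdot3^ih$ and $1.2\cdot3^ih$. The $2^s$ numbers $b+\sum_{i\in S}Y_i$ are then distinct and smaller than $\alpha$. Each of these sums is distributed as a position of the lazy walk. So the probability that any of them lies in $C$ is at most $2^s/\Gamma<1/4$.

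Thus some $s+1$ integers below $\alpha$ generate, in this way, $2^s$ distinct insensitive counts. For a random $f$, the counts $1,\dots,\alpha-1$ are sensitive independently with probability $1/2$. Such integers therefore exist with probability at most $\alpha^{s+1}2^{-2^s}=o(1)$. The last assertion follows from Theorem 1. ∎

### 6.3 Constant steps are not enough

Residue classes alone do not characterize the optimal feedbacks. For large $\alpha$, let $q=\lceil\sqrt\alpha\rceil$ and $\eta=\lceil\log\alpha\rceil^2$. Let $0$ be sensitive. Declare $j\in[1,\alpha)$ insensitive exactly when $j\equiv y\pmod q$ for some integer $y$ with
$$|y-\eta j/\alpha|\le\eta/10 .$$

Start a walk at $q$. Let each step be $q+1$ with probability $\eta q/\alpha$, and $q$ otherwise. By Chernoff bounds, with probability at least $1-1/\alpha$, the number of longer steps stays within $\eta/20$ of its mean throughout the first $\alpha/q$ steps. The walk then avoids $C$. So $\Gamma=\Omega(\sqrt\alpha)$, and Theorem 1 gives a loss of $\tilde\Omega(\alpha^{1/14})$.

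On the other hand, no residue class modulo $g\le\alpha/(10\eta)$ avoids $C\cap[g,\alpha)$. Suppose that one did. It has at least $10\eta-2$ members in $[g,\alpha)$, and their values $y$ lie in an interval of length $1.2\eta<q/2$. The consecutive differences of these values are congruent modulo $q$, so they are all equal.

The last value exceeds the first, so the common difference is at least $1$. The values then span more than $1.2\eta$, a contradiction. Thus Theorem 2(a) detects no polynomial loss for this feedback.

## 7 Discussion of results and open directions

**Exact exponents.** Theorem 1 determines the loss relative to $k^2/\alpha^2$ only up to a polynomial. The exponents $1/7$ and $7$ can probably be improved, but they cannot be made equal. Beeping and divisibility by three both have $\Gamma=\Theta(\alpha)$, while their losses are $\tilde\Theta(\alpha^2)$ and $\tilde\Theta(\alpha)$.

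**Large capacity.** The lower bound of Theorem 1 holds for every $\alpha\le k$. For $\alpha>\sqrt k$, however, we do not characterize the counting feedbacks that allow $\tilde O(k)$ queries. For a single threshold, a factor of about $\sqrt u$ remains between Theorem 4 and the upper bound of [3]. Absorbers cannot close this gap, because they may use an element for each query that they control.

**Other feedbacks and adversaries.** In the range of Theorem 1, the two adversaries admit the same optimal counting feedbacks. For finite-state feedbacks they give the same complexity up to polylogarithmic factors. We do not know whether this extends to arbitrary feedbacks that use the identifiers of elements.

**Efficient algorithms.** Our query sequences come from the probabilistic method, and we give no efficient decoder. Explicit constructions with fast decoding for all feedbacks of small porosity remain open.

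## A Auxiliary tools

*Proof of Fact 2.* Let $\Sigma$ be the set of subset sums of one generating set. The $g$-fold sumset of $\Sigma$ is all of $G$. For every nonempty $X\subseteq G$, Plünnecke's inequality bounds the size of this sumset by $(|X+\Sigma|/|X|)^g\,|X|$. Consequently,
$$\log\frac{|G|}{|X+\Sigma|}\le\Big(1-\frac1g\Big)\log\frac{|G|}{|X|}.$$
Start with $X=\{0\}$ and add the subset sums of $\lfloor g\ln\log|G|\rfloor+1$ generating sets in turn. The result has more than $|G|/2$ elements. The remaining generating sets give a second set with more than $|G|/2$ elements. The sum of two such sets is all of $G$. ∎
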